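# Limits of Sampling in Q-learning with Linear Function Approximation: A Sharp Threshold and a Finite Time Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether Q-learning with linear function approximation can be made to converge by choosing how its data are sampled. With $m$ actions and discount factor $\gamma\le 1/\sqrt m$, uniformly random actions suffice on every ergodic MDP. Our main result is that no sampling rule improves this threshold. For every $\gamma>1/\sqrt m$, we construct a finite MDP on which randomly initialized Q-learning fails to converge, with probability as close to one as desired, under *every* sampling rule. The rule may vary with time, use the entire history and the current iterate, and know the model. The failure takes the form of a finite-time lower bound on the mean-square distance of the iterates from any fixed vector, and this bound does not shrink with the step size. When the rewards are set to zero, so that the optimal Q-function is exactly representable, the same MDP defeats every convergent sequence of sampling policies and every policy that depends continuously on the iterate.

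## 1 Introduction

Q-learning [17] estimates the optimal Q-function of a Markov decision process (MDP) from a single trajectory. It is an off-policy method, so the user is free to decide how the actions along that trajectory are chosen. With a look-up table, any sufficiently exploratory choice leads to convergence. With linear function approximation, a poor choice can make the iterates diverge [1], and the equation that the algorithm tries to solve may have no solution [8].

One response is to change the update, for example by adding a second time scale [4] or a target network and truncation [5]. Another is to keep the update and sample more carefully. For policy evaluation the second approach always works, since temporal-difference learning converges under on-policy sampling [16]. For Q-learning, Melo, Meyn and Ribeiro [14] gave a sufficient condition on a fixed sampling policy. Chen, Zhang, Doan, Maguluri and Clarke [6] proved a finite-time bound under a related condition, and Lee and Lim [11] gave a certificate based on the joint spectral radius. The authors of [6] regard their condition as restrictive and propose to relax it through time-varying sampling policies.

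Time-varying policies do help with stability. Meyn [15] and Liu, Xie and Zhang [12] showed that suitable nearly greedy policies keep the iterates bounded. These policies need not give convergence to the right answer. Gopalan and Thoppe [9] exhibit failures of $\varepsilon$-greedy sampling. Mehta and Meyn [13] find two equilibria under the tamed Gibbs policy even when the optimal Q-function is representable. Such counterexamples fix a sampling rule and then build an MDP against it. They leave open whether a better rule, possibly tailored to the MDP, always exists.

This paper settles the question. We first prove that for every $\gamma>1/\sqrt m$ a single MDP with $m$ actions defeats all sampling rules. The threshold is exact, because uniform sampling works when $\gamma\le1/\sqrt m$. In the worst case over MDPs, therefore, the range of discount factors covered by [6] cannot be enlarged by any method of sampling, except by its endpoint. We then show that, even without approximation error, a rule can prevent divergence only by changing its policy forever. To our knowledge, these are the first impossibility results for Q-learning that hold for arbitrary adaptive sampling.

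## 2 MDP and Q-learning

An MDP consists of a finite state space $\mathcal S$, a set $\mathcal A$ of $m$ actions, transition matrices $P_a$, a reward function $\mathcal R$, and a discount factor $\gamma\in(0,1)$. Its optimal Q-function $Q^*$ is approximated by $\phi(s,a)^\top\theta$, where $\phi(s,a)\in\mathbb R^d$ is the feature vector. Given step sizes $\epsilon_k$, Q-learning performs the update

$$\theta_{k+1}=\theta_k+\epsilon_k\phi(S_k,A_k)\Big[\mathcal R(S_k,A_k)+\gamma\max_a\phi(S_{k+1},a)^\top\theta_k-\phi(S_k,A_k)^\top\theta_k\Big].\tag{1}$$

We allow any non-anticipating choice of actions.

**Definition 2.1.** *A sampling rule selects at each time $k$ a policy $\pi_k$ and draws $A_k\sim\pi_k(\cdot|S_k)$. The policy $\pi_k$ may depend on $\theta_0$, on $S_0,A_0,\dots,S_k$, and on private randomness. Given all of these and $A_k$, the next state has law $P_{A_k}(S_k,\cdot)$.*

A rule can thus compute $\theta_k$, and it may be designed with full knowledge of the MDP, the features and the step sizes. Fixed policies, $\varepsilon$-greedy and softmax policies, and exploration by planning are all included. We write $\|\cdot\|$ for the Euclidean norm.

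## 3 Main Results

Section 3.1 treats discount factors up to the threshold, and Section 3.2 treats those above it. Section 3.3 explains the construction and the scope of the results. All proofs are in the Appendix.

### 3.1 Uniform sampling up to the threshold

**Assumption 3.1.** *The Markov chain induced by the uniform policy is irreducible and aperiodic. The $d$ features are linearly independent, and $\|\phi(s,a)\|\le1$.*

Let $\mu$ be the stationary distribution under a fixed policy. The condition of [6] asks that, for some $\alpha>0$,

$$\gamma^2\,\mathbb E_\mu\big[\max_{a'}(\phi(s,a')^\top\theta)^2\big]-\mathbb E_\mu\big[(\phi(s,a)^\top\theta)^2\big]\le-\alpha\|\theta\|^2\quad\text{for all }\theta.\tag{2}$$

Under the uniform policy the first expectation is at most $m$ times the second, so (2) holds when $\gamma^2m<1$. The next statement is therefore essentially contained in [6]. We add only the boundary case and the existence of $\theta^*$.

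**Proposition 3.1.** *Suppose that Assumption 3.1 holds, $\gamma\le1/\sqrt m$, and actions are sampled uniformly. Then there are $\theta^*$ and $\alpha,\beta_1,\beta_2>0$ such that, for every sufficiently small constant step size $\epsilon$ and some $\tau=O(\log(1/\epsilon))$,*

$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1(1-\alpha\epsilon)^{k-\tau}+\beta_2\epsilon\tau\qquad\text{for all }k\ge\tau\tag{3}$$

*(see Appendix A for the proof).*

### 3.2 A finite-time lower bound for every sampling rule

**Theorem 3.1.** *Let $m\ge2$, $1/\sqrt m<\gamma<1$, $\delta\in(0,1)$ and $\Gamma>0$. There exist an MDP with $m$ actions, discount factor $\gamma$ and rewards in $\{0,1\}$, an initial state, features, and constants $c_0,T_0>0$ such that Assumption 3.1 and the following statement hold.*

*Let $\theta_0\sim\mathcal N(0,I)$. Let $\{\epsilon_k\}$ be any deterministic, nonnegative, nonincreasing sequence with $\sum_k\epsilon_k^2\le\Gamma$. Then under every sampling rule, with probability at least $1-\delta$,*

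$$\min_{\theta\in\mathbb R^d}\ \sum_{k<K}\epsilon_k\|\theta_k-\theta\|^2\ \ge\ c_0\sum_{k<K}\epsilon_k\qquad\text{for all }K\text{ with }\sum_{k<K}\epsilon_k\ge T_0\tag{4}$$

*(see Appendices B and C for the proof).*

The vector $\theta$ in (4) is chosen in hindsight, so the theorem also excludes convergence to a wrong or random limit.

**Corollary 3.1.** *On this MDP, the following hold under every sampling rule.*

*(a) If the step sizes also satisfy $\sum_k\epsilon_k=\infty$, then $\mathbb P(\theta_k\text{ converges})\le\delta$.*

*(b) For every sufficiently small constant step size $\epsilon$, every $\theta^*$, and $K=\lfloor\Gamma/\epsilon^2\rfloor$,*
$$\frac1K\sum_{k<K}\mathbb E\|\theta_k-\theta^*\|^2\ge(1-\delta)c_0.$$

**Remark 3.1.** *A bound of the form (3) would make the left side in (b) tend to zero with $\epsilon$. Hence no sampling rule achieves such a bound. This is so even though $\gamma^2m$ may be arbitrarily close to one, in which case the uniform policy misses (2) by an arbitrarily small factor.*

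Our second theorem concerns the case without approximation error.

**Theorem 3.2.** *In the setting of Theorem 3.1, replace all rewards by zero, so that $Q^*=0$ is representable, and let $\sum_k\epsilon_k=\infty$. Under every sampling rule, with probability at least $1-\delta$, either the policies $\pi_k$ do not converge or $\|\theta_k\|\to\infty$. In particular:*

*(a) under every fixed policy, $\mathbb P(\|\theta_k\|\to\infty)\ge1-\delta$;*

*(b) if $\pi_k$ is a fixed continuous function of $\theta_k$, then $\mathbb P(\theta_k\text{ converges})\le\delta$*

*(see Appendix C for the proof).*

Part (b) applies to all softmax policies, and to all tamed Gibbs policies of [13], on one and the same MDP.

### 3.3 Discussion

We first explain the threshold. An $m$-ary tree of depth $H$ passes the largest of $m^H$ leaf values to its root, discounted by $\gamma^H$. We undo the discount by scaling the leaf features by $\gamma^{-H}$. A visit to a leaf then damps the value of that leaf at a rate proportional to $\gamma^{-2H}$. The maximum sees every leaf, while the sampler reaches only one leaf per passage. Under any policy, the average damping per leaf is therefore of order $(\gamma^2m)^{-H}$, which tends to zero exactly when $\gamma>1/\sqrt m$.

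We use these trees to build a feedback loop around two coordinates $u\in\mathbb R^2$. On its own, $u$ rotates and slowly decays. The plane is divided into narrow sectors, and each sector has a channel that pushes $u$ outward. A fixed policy can suppress only a small fraction of the channels, so $u$ spirals out. The coordinates inside the channels move much faster than $u$, which prevents the sampler from using a transient to reach a stable direction. To keep $u$ bounded, it must therefore keep changing its policy. A last group of coordinates tracks the recent sampling frequencies, and those coordinates then fail to converge.

Lack of exploration plays no role. Under every rule, the trajectory returns to one state within a bounded number of steps. Under every fixed policy, the feature covariance is nonsingular.

The results have three limitations. The dimension $d$ is very large, and we have not optimized it. The proof uses rewards that vanish on the feedback loop, as in the example of [1], and we make no claim about generic perturbations of these rewards. Finally, (4) does not assert unboundedness, which suitable rules are known to prevent [12, 15].

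The value $\gamma^2=1/m$ appears in the journal version [7] of [6], where it limits the feasibility of the sufficient condition (2). It also separates two regimes in open-loop planning [3]. Our proofs use two standard tools, singular perturbation [10] and the ODE method for controlled stochastic approximation [2].

## 4 Conclusion

We have determined when sampling alone can guarantee the convergence of Q-learning with linear function approximation. Up to $\gamma=1/\sqrt m$, uniform sampling suffices. Beyond that value no rule suffices, so a general guarantee requires either assumptions on the MDP and features or a different update. It remains open how small the dimension of a counterexample can be, and whether some rule succeeds for almost every reward function.

## A Proof of Proposition 3.1

We use Theorem 3.1 of [6]. It gives (3) for a recursion $\theta_{k+1}=\theta_k+\epsilon F(X_k,\theta_k)$ under three hypotheses:

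- $\{X_k\}$ is a finite, irreducible and aperiodic Markov chain.
- $F$ is Lipschitz in $\theta$.
- The stationary mean $\bar F$ has a zero $\theta^*$ with $(\theta-\theta^*)^\top\bar F(\theta)\le-\alpha\|\theta-\theta^*\|^2$ for all $\theta$.

For (1) with $X_k=(S_k,A_k,S_{k+1})$, the first two are Lemmas C.2 and C.1 of [6]. We verify the third.

The map $\bar F$ is continuous and piecewise affine. Each piece has a matrix
$$B_b=\mathbb E_\mu\big[\phi(s,a)\big(\gamma\phi(s',b(s'))-\phi(s,a)\big)^\top\big]$$
for some deterministic policy $b$. Fix $\theta\ne0$, and put $q=\phi(s,a)^\top\theta$ and $q'=\phi(s',b(s'))^\top\theta$. Stationarity and uniform sampling give $\mathbb Eq'^2\le m\mathbb Eq^2$. Hence
$$2\theta^\top B_b\theta=\gamma^2\mathbb Eq'^2-\mathbb Eq^2-\mathbb E(\gamma q'-q)^2\le-\mathbb E(\gamma q'-q)^2.$$
If the right side vanished, then $q=\gamma q'$ on every possible transition. This would give $\max|q|\le\gamma\max|q|$, and so $q\equiv0$, contradicting linear independence.

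There are finitely many $b$, so $\theta^\top B_b\theta\le-\alpha\|\theta\|^2$ for a common $\alpha>0$. Integration along segments shows that $-\bar F$ is strongly monotone. A continuous strongly monotone map of $\mathbb R^d$ has a zero, which completes the proof. □

## B The MDP and Its Mean Dynamics

A state is *blank* if all its feature vectors are zero. Rewards are zero unless stated otherwise. The features defined here are rescaled in Appendix C.

**Units.** A *unit* is specified by a weight $w>0$, a head vector $h$, and input vectors $q_1,\dots,q_n$. Let $H\ge1$ be the least integer with $m^H\ge n$. The decision states of the unit form a complete $m$-ary tree with $H$ levels.

- An action on one of the first $H-1$ levels is *inner*. It leads to the corresponding child. It is given a new parameter coordinate, and its feature is the basis vector of that coordinate.
- The $m^H$ actions on the last level are *final*. Their features are the vectors $\gamma^{-H}q_l$, each used at least once. They lead to a blank state.

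A unit also has *entries*. At an entry, all actions share the same feature and the same successor.

- The main entry has weight $w$ and feature $h$, and leads to the root.
- For each inner action there is an entry of weight $w/m^H$ with the feature and successor of that action.

The entries of a unit have total weight at most $2w$.

**The circuit.** Let $N$ be large. All asymptotic notation in $N$ is for fixed $m$ and $\gamma$. Put
$$J=\lceil8\log_2N\rceil,\qquad w_j=2^jN^{-4},\qquad \Omega=\frac1{10(1+\gamma^{-2})},\qquad \Delta=\frac{2\pi}N.$$
Let $H_0$ be the least integer with $(\gamma^2m)^{H_0}\ge J^2$, and let $p=m^{H_0}-1$. Since $\gamma^2m>1$, the integer $p$ exists and is at most a fixed power of $\log N$.

The coordinates are $u\in\mathbb R^2$ with basis $e_1,e_2$, layers $z^0,\dots,z^J\in\mathbb R^N$ with bases $e_i^j$, and the inner coordinates. We write $z$ for all coordinates other than $u$, and $x=(u,z)$.

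For $1\le i\le N$, let $v_i=(\cos i\Delta,\sin i\Delta)$. Define vectors $\ell_i^\pm$ in the $u$-plane by
$$(\ell_i^\pm)^\top(\cos\omega,\sin\omega)=\frac{\sin(\Delta\pm(\omega-i\Delta))}{\sin\Delta}.$$
Their norms are $O(N)$. The circuit consists of the following units.

| Unit | Weight | Head | Inputs |
|---|---|---|---|
| Rotation | $\Omega$ | $e_1$ | $-e_2$ |
| Rotation | $\Omega$ | $e_2$ | $e_1$ |
| Sensor, each $i$ | $w_0/2$ | $e_i^0$ | $2\ell_i^+,\ 2\ell_i^-,\ 2\ell_i^++2\ell_i^-$ |
| Sensor, each $i$ | $w_0/2$ | $-e_i^0$ | $2\ell_i^+,\ 2\ell_i^-$ |
| Relay, each $1\le j\le J$ and $(i_1,\dots,i_p)\in\{1,\dots,N\}^p$ | $w_j/(pN^{p-1})$ | $e^j_{i_1}+\dots+e^j_{i_p}$ | $0,\ e^{j-1}_{i_1},\dots,e^{j-1}_{i_p}$ |
| Output, each $r\in\{1,2\}$ and sign $\pm$ | $1$ | $\pm e_r/N$ | $0$ and $\frac N2(1\pm v_{i,r})e_i^J$ for all $i$ |

**The MDP.** The initial state is a blank *hub*. Let $W$ be the total weight of all entries. Under every action, the hub leads to each entry with probability equal to its weight divided by $W$.

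A *path* $\xi$ consists of an entry and the actions taken from it, up to and including a final action. Let $\Xi$ be the finite set of paths. We duplicate states, copying their features, so that each state remembers the path taken so far.

Add coordinates $y\in\mathbb R^\Xi$ with basis $e_\xi$. After a path $\xi$, the trajectory visits a *recording state* $(\xi,\xi')$ for each $\xi'\in\Xi$ in turn, with a blank state before and after each. At $(\xi,\xi')$, every action has feature $e_{\xi'}$ and reward $\mathbf 1\{\xi=\xi'\}$. The trajectory then returns to the hub, passing through one more blank state with probability $1/2$.

An *episode* runs from one visit to the hub until the next, and its length is at most a constant $L$. The uniform policy gives an irreducible chain. This chain is aperiodic because it has cycles of two consecutive lengths. Every basis vector is a multiple of the feature of an entry or a recording state, so the features are linearly independent. Because of the blank states, the updates of $x$ involve neither $y$ nor the rewards.

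**Mean dynamics.** For a path $\xi$, sum over its transitions $(s,a,s')$ to define
$$G_\xi(x)=\sum\phi(s,a)\big[\gamma\max_{a'}\phi(s',a')^\top x-\phi(s,a)^\top x\big].$$
Let $\mathcal V$ be the compact convex set of distributions on $\Xi$ under which each entry has its prescribed probability. For $\nu\in\mathcal V$, write $G_\nu=\sum_\xi\nu_\xi G_\xi=(G^u_\nu,G^z_\nu)$. These maps are positively homogeneous, and Lipschitz uniformly in $\nu$. We analyze them in three lemmas.

**Lemma B.1.** *There are $\sigma>0$ and an inner product $\langle\cdot,\cdot\rangle_*$, with norm $\|\cdot\|_*$, such that*
$$\langle z-z',G^z_\nu(u,z)-G^z_\nu(u,z')\rangle_*\le-\sigma\|z-z'\|_*^2\quad\text{for all }\nu\in\mathcal V\text{ and all }u,z,z'.$$
*The equation $G^z_\nu(u,z)=0$ has a unique solution $Z_\nu(u)$. It is positively homogeneous in $u$, and Lipschitz uniformly in $\nu$.*

*Proof of Lemma B.1.* Treat each layer and each inner coordinate as a block. Order the blocks as follows: the inner coordinates of the sensors, $z^0$, the inner coordinates of the relays with $j=1$, $z^1$, and so on, ending with $z^J$ and the inner coordinates of the outputs. Within each tree, put deeper coordinates first.

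Every feature is supported on $u$ or on one block. If it is supported on block $b$, the features of its successor involve only $u$ and earlier blocks. So block $b$ of $G^z_\nu$ has the form
$$-\Sigma_{\nu,b}\,z_{(b)}+f_{\nu,b}(u,z_{(1)},\dots,z_{(b-1)}).$$
Here $f_{\nu,b}$ is positively homogeneous and uniformly Lipschitz, and $\Sigma_{\nu,b}$ is a nonnegative combination of matrices $\phi\phi^\top$. The entries alone ensure that $\Sigma_{\nu,b}\succeq2\sigma I$ for some $\sigma>0$ independent of $\nu$. Solving block by block gives $Z_\nu$ and its properties.

Set $\|z\|_*^2=\sum_b\varkappa^{2b}\|z_{(b)}\|^2$ with $0<\varkappa<1$. The diagonal terms contribute at most $-2\sigma\|z-z'\|_*^2$ to the inner product. The remaining terms contribute $O(\varkappa)\|z-z'\|_*^2$. It suffices to take $\varkappa$ small. □

The next lemma is the central step. It shows that no fixed choice of $\nu$ can stop the growth of $u$.

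**Lemma B.2.** *If $N$ is large enough, there is $T\ge1$ such that, for every $\nu\in\mathcal V$, every solution of $\dot u=G^u_\nu(u,Z_\nu(u))$ satisfies $\|u(T)\|\ge4\|u(0)\|$.*

*Proof of Lemma B.2.* Fix $\nu$ and $u=(\cos\omega,\sin\omega)$, and let $z=Z_\nu(u)$. All estimates below are uniform in $\nu$ and $\omega$. A bar over a vector in $\mathbb R^N$ denotes the average of its entries.

*Step 1: the contribution of a unit.* At $z=Z_\nu(u)$, each inner coordinate equals $\gamma$ times the largest Q-value at its successor. A unit therefore contributes to $WG_\nu$ the vector
$$w\,h\big(\max_lq_l^\top x-h^\top x\big)-\gamma^{-2H}\sum_lf_l\,q_lq_l^\top x,\qquad f_l\ge0,\quad\sum_lf_l\le2w.\tag{5}$$
Here $f_l/W$ is the probability under $\nu$ of a final action with input $q_l$. We call the second term in (5) the *load*. Only the load depends on $\nu$.

*Step 2: the layer equations.* Let $b_i=[\min((\ell_i^+)^\top u,(\ell_i^-)^\top u)]_+$, where $[t]_+=\max(t,0)$. Then $0\le b_i\le1$. The set $\mathcal I=\{i:b_i>0\}$ has at most two elements, and $\|v_i-u\|\le\Delta$ for $i\in\mathcal I$. Also, $b_i\ge1/2$ when the angle between $u$ and $v_i$ is at most $\Delta/2$.

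Use the identity $\max(s,t,s+t)-\max(s,t)=[\min(s,t)]_+$ for the sensors, and symmetry among the $p$ positions for the relays. Then (5) gives
$$(1+\lambda_i^0)z_i^0=b_i,\qquad(1+\lambda_i^j)z_i^j=I_i^j-(p-1)\bar z^j\quad(1\le j\le J),\tag{6}$$
where
$$I_i^j=\mathbb E\max\big(0,z_i^{j-1},z_{i_2}^{j-1},\dots,z_{i_p}^{j-1}\big).$$
The indices $i_2,\dots,i_p$ are independent and uniform, and $w_j\lambda_i^j\ge0$ is the coefficient of the load on $z_i^j$.

For $j<J$, the relays that read layer $j$ have total weight $w_{j+1}N/p$. Since $p\ge m^{H_0}/2$, we obtain
$$\bar\lambda^j\le4\gamma^{-2H_0}/p\le8(\gamma^2m)^{-H_0}\le8/J^2.$$
Each output unit has $\gamma^{-2H}\le m^H\le m(N+1)$, and its inputs have norm at most $N$. Since $w_J\ge N^4$, this gives $\sum_i\lambda_i^J=O(1/N)$.

Set $\rho_i^j=1/(1+\lambda_i^j)$ and $A_i=\prod_{j=0}^J\rho_i^j\in(0,1]$. Then $\bar\rho^j\ge1/2$ for large $N$, and
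$$\bar A\ge1-\sum_{j=0}^J\bar\lambda^j=1-o(1).\tag{7}$$

*Step 3: interference between channels.* Put $\beta=2p/N$. We show by induction on $j$ that $z_i^j\le1$ for all $i$, and that $z_i^j\le j\beta$ for $i\notin\mathcal I$. Both claims hold for $j=0$.

Assume them for $j-1$. The probability that one of $p$ uniform indices falls in $\mathcal I$ is at most $\beta$. It follows that
$$[z_i^{j-1}]_+\le I_i^j\le\min\big(1,[z_i^{j-1}]_++j\beta\big),\qquad \bar I^j\le j\beta,\qquad I_i^j\le j\beta\ \text{ for }i\notin\mathcal I.$$
Write (6) as $z_i^j=\rho_i^j(I_i^j-(p-1)\bar z^j)$ and average over $i$. This gives
$$(p-1)\bar z^j=\frac{(p-1)\overline{\rho^jI^j}}{1+(p-1)\bar\rho^j}\in[0,2j\beta].$$
Hence $z_i^j\le I_i^j$, which completes the induction.

The same bounds give $|z_i^j-\rho_i^j[z_i^{j-1}]_+|\le2j\beta$. Each map $t\mapsto\rho_i^j[t]_+$ is 1-Lipschitz, so
$$\max_i|z_i^J-A_ib_i|\le J(J+1)\beta=o(1).\tag{8}$$

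*Step 4: the motion of $u$.* The rotation units have no inner actions. They contribute exactly $\Omega u^\perp-u/10$, where $u^\perp=(-u_2,u_1)$. The loads of the sensors contribute $O(N\cdot w_0\cdot N^2)=o(1)$. The output units contribute to coordinate $r$ the amount
$$\tfrac12\max_i\big[(1+v_{i,r})z_i^J\big]_+-\tfrac12\max_i\big[(1-v_{i,r})z_i^J\big]_+-2u_r/N^2.$$
Let $g(\omega)=\max_iA_ib_i\in[0,1]$. By (8) and the bound $\|v_i-u\|\le\Delta$ on $\mathcal I$, this amount equals $g(\omega)u_r+o(1)$. Therefore
$$WG^u_\nu(u,Z_\nu(u))=\big(g(\omega)-\tfrac1{10}\big)u+\Omega u^\perp+o(1).\tag{9}$$

The numbers $A_i$ do not depend on $\omega$, and $g\ge A_i/2$ on the arc of length $\Delta$ centered at $i\Delta$. By (7), the mean $g_0$ of $g$ over the circle is at least $1/2-o(1)$.

Let $\psi$ be a $2\pi$-periodic function with $\Omega\psi'=g_0-g$, so that $|\psi'|\le1/\Omega$. Along any nonzero solution, with angle $\omega(t)$, homogeneity and (9) give
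$$W\frac d{dt}\big(\log\|u\|+\psi(\omega)\big)=g_0-\tfrac1{10}+o(1)\ge\tfrac14$$
for large $N$. The lemma follows with $T=4W(\log4+2\pi/\Omega)$. □

Fix such $N$ and $T$. For a measurable control $\nu(t)\in\mathcal V$ and a parameter $\Lambda\ge1$, consider
$$\dot u=G^u_{\nu(t)}(u,z),\qquad\dot z=\Lambda^2G^z_{\nu(t)}(u,z).\tag{10}$$
Define the cone $\mathcal K=\{(u,z):u\ne0,\ \|z\|_*\le\Lambda^{3/2}\|u\|\}$.

**Lemma B.3.** *There are $R,M\ge1$ such that, for all large $\Lambda$, every solution of (10) that starts in $\mathcal K$ has the following properties.*

*(a) For every control, $\|z(T)\|_*\le R\|u(T)\|$, and $M^{-1}\le\|u(t)\|/\|u(0)\|\le M$ on $[0,T]$.*

*(b) For every constant control, $\|u(T)\|\ge3\|u(0)\|$.*

*Proof of Lemma B.3.* Normalize $\|u(0)\|=1$. By Lemma B.1 there is a constant $C\ge\sigma$, independent of $\Lambda$ and of the control, such that almost everywhere
$$\tfrac d{dt}\|z\|_*\le\Lambda^2(C\|u\|-\sigma\|z\|_*),\qquad\|\dot u\|\le C(\|u\|+\|z\|_*).$$
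While $u\neq0$, the ratio $r=\|z\|_*/\|u\|$ satisfies $\dot r\le\Lambda^2(C-\sigma r)+Cr(1+r)$.

Put $R=4C/\sigma$. For large $\Lambda$ and $R\le r\le\Lambda^{3/2}$, we get $\dot r\le-\sigma\Lambda^2r/2$. Consequently
$$r(t)\le\max\big(R,\ \Lambda^{3/2}e^{-\sigma\Lambda^2t/2}\big).$$
Since $|\frac d{dt}\log\|u\||\le C(1+r)$, the vector $u$ never vanishes. For large $\Lambda$ we have $r(T)\le R$ and $\int_0^Tr\le RT+1$. This proves (a) with $M=e^{C(T+RT+1)}$. It also bounds $\int_0^T\|\dot u\|$ independently of $\Lambda$.

For a constant control $\nu$, put $e=z-Z_\nu(u)$. Lemma B.1 gives
$$\tfrac d{dt}\|e\|_*\le-\sigma\Lambda^2\|e\|_*+C'\|\dot u\|,$$
with $C'$ independent of $\nu$ and $\Lambda$. Since $\|e(0)\|_*=O(\Lambda^{3/2})$, integration yields $\int_0^T\|e\|_*=O(\Lambda^{-1/2})$. By Gronwall's inequality, $u(T)$ is within $O(\Lambda^{-1/2})$ of the solution in Lemma B.2, uniformly in $\nu$. This proves (b). □

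## C Proofs of Theorem 3.1, Corollary 3.1 and Theorem 3.2

**Scaling.** Multiply the $z$-components of all features by $\Lambda$, and then multiply all features by a small $\kappa>0$. Write the parameter as
$$\theta=\kappa^{-1}(u,\ z/\Lambda,\ y).$$
Then $(u,z,y)$ follows (1) with the features of Appendix B and step sizes $\tilde\epsilon_k=\kappa^2\epsilon_k$, except that the increments of $z$ are multiplied by $\Lambda^2$.

For Gaussian $\theta_0$, the law of $\|z_0\|_*/(\Lambda\|u_0\|)$ depends on neither $\Lambda$ nor $\kappa$. We can therefore fix $\Lambda$ so large that Lemma B.3 holds, $\Lambda^{3/2}\ge4R$, and
$$\mathbb P(x_0\in\mathcal K)\ge1-\delta/4.$$
The constant $\kappa$ is chosen last. Below, $C$ denotes constants that do not depend on $\kappa$, the step sizes or the sampling rule.

**Interpolation.** Let episode $n$ start at iteration $k_n$ and follow the path $\xi_n$. Let $\mathcal F_n$ be the history up to the choice of $\pi_{k_n}$. Define
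$$a_n=\tilde\epsilon_{k_n},\qquad t_n=\sum_{j<n}a_j,\qquad\nu_n=\mathbb E[e_{\xi_n}\mid\mathcal F_n].$$
The rule cannot influence the choice of entry, so $\nu_n\in\mathcal V$. For $t\in[t_n,t_{n+1})$, set
$$x(t)=x_{k_n},\qquad y(t)=y_{k_n},\qquad\chi(t)=e_{\xi_n},\qquad\nu(t)=\nu_n.$$
A *window* is an interval $[s,s+T]$ with $s\in\{0,T,2T,\dots\}$ and $s+T<\sup_nt_n$. For a function $\nu'$ on a window, define
$$D_s(\nu')=\max_{s\le t\le s+T}\Big\|\int_s^t(\chi-\nu')\Big\|.$$

**Lemma C.1.** *There is $\eta\in(0,1)$ with the following property. Suppose that $\tilde\epsilon_0\le\eta$, $x(s)\in\mathcal K$, and $D_s(\nu')\le\eta$ for some measurable $\mathcal V$-valued $\nu'$. Then $x(s+T)\in\mathcal K$, and*
$$(2M)^{-1}\le\|u(t)\|/\|u(s)\|\le2M\qquad\text{for }s\le t\le s+T.\tag{11}$$
*If $\nu'$ is constant, then also $\|u(s+T)\|\ge2\|u(s)\|$.*

*Proof of Lemma C.1.* Let $\hat G_\nu$ denote the right side of (10), which is linear in $\nu$. An episode has at most $L$ updates. Their step sizes lie in $[a_{n+1},a_n]$, and their directions are Lipschitz functions of $x$ that vanish at zero. Hence
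$$\|x_{k_{n+1}}-x_{k_n}-a_n\hat G_{\xi_n}(x_{k_n})\|\le C(a_n^2+a_n-a_{n+1})\|x_{k_n}\|.$$
On the window, $\|x(t)\|\le C\|x(s)\|$. Summing the last display, in which the differences $a_n-a_{n+1}$ telescope, we obtain
$$\Big\|x(t)-x(s)-\int_s^t\hat G_\chi(x)\Big\|\le C\tilde\epsilon_0\|x(s)\|.$$

Let $x'$ solve (10) with control $\nu'$ and $x'(s)=x(s)$. Each function $t\mapsto\hat G_\xi(x'(t))$ has supremum and Lipschitz constant at most $C\|x(s)\|$. Integration by parts gives
$$\Big\|\int_s^t\big(\hat G_\chi(x')-\hat G_{\nu'}(x')\big)\Big\|\le CD_s(\nu')\|x(s)\|.$$
On $\mathcal K$ we have $\|x\|\le C\|u\|$. Gronwall's inequality therefore yields $\|x(t)-x'(t)\|\le C\eta\|u(s)\|$ throughout the window. For small $\eta$, all the claims follow from Lemma B.3 and the inequality $\Lambda^{3/2}\ge4R$. □

Call a window *steady* if $D_s(\nu')\le\eta$ for some constant $\nu'\in\mathcal V$. Let $\mathcal E$ be the event on which
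$$x_0\in\mathcal K,\qquad\|y_0\|_\infty\le1,\qquad\|u_0\|\ge r_0,\qquad\sup_t\Big\|\int_0^t(\chi-\nu)\Big\|\le\eta/8,$$
where $r_0>0$ is specified below.

The integral is linear between the times $t_n$. At those times it is a martingale with second moment at most $\kappa^4\Gamma$. By Doob's inequality, the last condition fails with probability at most $64\kappa^4\Gamma/\eta^2$. Choosing first $\kappa$ and then $r_0$ small, we obtain $\mathbb P(\mathcal E)\ge1-\delta$ for every rule. We also take $\kappa$ small enough that all features have norm at most one and $\tilde\epsilon_0\le\kappa^2\sqrt\Gamma\le\eta$.

On $\mathcal E$, we have $D_s(\nu)\le\eta/4$ in every window. By induction with Lemma C.1, every window starts in $\mathcal K$ and satisfies (11). In addition, $\|u\|$ at least doubles in every steady window.

**Lemma C.2.** *There is $c_1>0$ such that the following holds on $\mathcal E$ for all sufficiently small $\kappa$. If a window is not steady, then*
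$$\int_s^{s+T}\|y(t)-y^\circ\|^2\,dt\ge c_1\qquad\text{for every }y^\circ\in\mathbb R^\Xi.$$

*Proof of Lemma C.2.* In episode $n$, each coordinate $y_\xi$ is updated exactly once. It moves toward $\mathbf 1\{\xi_n=\xi\}$ with a step size in $[a_{n+1},a_n]$. Hence $\|y\|_\infty\le1$ at all times, and for $t'\le t$,
$$\Big\|y(t)-y(t')-\int_{t'}^t(\chi-y)\Big\|\le C\tilde\epsilon_0.\tag{12}$$
Let $Y$ be the maximum of $\|y-y^\circ\|$ on the window. By (12), $D_s(y^\circ)\le(T+2)Y+C\tilde\epsilon_0$.

The average $\nu^\circ$ of $\nu$ over the window belongs to $\mathcal V$. It satisfies $T\|\nu^\circ-y^\circ\|\le D_s(y^\circ)+\eta/4$. For small $\kappa$, it follows that
$$D_s(\nu^\circ)\le2D_s(y^\circ)+\eta/4\le2(T+2)Y+\eta/2.$$
The window is not steady, so $Y\ge Y_0:=\eta/(4T+8)$.

By (12), $\|y(t)-y(t')\|\le C(|t-t'|+\tilde\epsilon_0)$. Take $\kappa$ so small that $C\tilde\epsilon_0\le Y_0/4$. Then $\|y-y^\circ\|\ge Y_0/2$ on a subinterval of length at least $\min(T,Y_0/(4C))$, which proves the lemma. □

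We now fix $\kappa$ to meet all the requirements above, and then fix $r_0$. This determines the MDP and the features, and Assumption 3.1 holds.

*Proof of Theorem 3.1.* Work on $\mathcal E$, and fix any $u^\circ$ and $y^\circ$. Define $f\in(0,1)$ by $(4M)^f=\sqrt2$. We claim that there is a constant $n_0$ such that, whenever $n\ge n_0$ and the first $n$ windows exist,
$$\int_0^{nT}\big(\|u-u^\circ\|^2+\|y-y^\circ\|^2\big)\,dt\ge c_1fn.\tag{13}$$

If at least $fn$ of these windows are not steady, then (13) follows from Lemma C.2. Otherwise,
$$\|u(nT)\|\ge2^{(1-f)n}(2M)^{-fn}\|u_0\|=2^{n/2}\|u_0\|.$$
By (11), we then have $\|u\|\le2M\|u_0\|$ on the first window and $\|u\|\ge(2M)^{-2}2^{n/2}\|u_0\|$ on the last. So for large $n$, throughout one of these two windows,
$$\|u-u^\circ\|\ge\tfrac12\big((2M)^{-2}2^{n/2}-2M\big)r_0.$$
The right side grows exponentially in $n$, which proves (13).

Now let $j$ be the number of episodes that start before iteration $K$. The step sizes are nonincreasing, so
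$$t_j\ge\frac{\kappa^2}L\sum_{k<K}\epsilon_k.$$
Write an arbitrary $\theta$ as $\kappa^{-1}(u^\circ,z^\circ/\Lambda,y^\circ)$. Keeping only the iterations at which episodes start, we get
$$\sum_{k<K}\epsilon_k\|\theta_k-\theta\|^2\ge\int_0^{t_j}\big(\|u-u^\circ\|^2+\|y-y^\circ\|^2\big)\,dt.$$
If $t_j\ge2n_0T$, then $[0,t_j)$ contains at least $t_j/(2T)\ge n_0$ windows. Thus (13) gives (4) with
$$T_0=\frac{2n_0TL}{\kappa^2},\qquad c_0=\frac{c_1f\kappa^2}{2TL}.\qquad\square$$

*Proof of Corollary 3.1.* Suppose that $\sum_k\epsilon_k=\infty$ and $\theta_k\to\theta_\infty$. Then the $\epsilon_k$-weighted average of $\|\theta_k-\theta_\infty\|^2$ tends to zero, which contradicts (4). This proves (a).

For (b), apply Theorem 3.1 with $\epsilon_k=\epsilon$ for $k<K$ and $\epsilon_k=0$ afterwards. We have $K\epsilon^2\le\Gamma$, and $K\epsilon\ge T_0$ when $\epsilon$ is small. Taking expectations in (4) gives the claim. □

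*Proof of Theorem 3.2.* Neither Lemma C.1 nor the bound on $\mathbb P(\mathcal E)$ uses the rewards. Since $\sum_k\epsilon_k=\infty$, there are infinitely many windows. Define
$$O_n=\sup_{k,l\ge k_n}\ \max_s\|\pi_k(\cdot|s)-\pi_l(\cdot|s)\|_1.$$
Let $\nu^\pi\in\mathcal V$ be the law of the path under a fixed policy $\pi$. It depends continuously on $\pi$. Coupling the at most $L$ actions of an episode gives
$$\|\nu_n-\nu^{\pi_{k_n}}\|_1\le L\,\mathbb E[O_n\mid\mathcal F_n].$$

The bounded sequence $O_n$ decreases to a limit $O_\infty$. By the dominated form of Lévy's upward theorem, $\mathbb E[O_n\mid\mathcal F_n]\to O_\infty$ almost surely. On the event that $\pi_k$ converges, $O_\infty=0$. On that event, therefore, $\nu_n$ converges almost surely to some $\nu_\infty\in\mathcal V$.

If $\mathcal E$ also holds, then for all large $s$,
$$D_s(\nu_\infty)\le\eta/4+T\sup_{t\ge s}\|\nu(t)-\nu_\infty\|\le\eta.$$
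So every sufficiently late window is steady, and $\|u\|$ at least doubles in each of them. By (11), $\|u(t)\|\to\infty$. Within an episode, $\|x_{k_{n+1}}\|\le C\|x_k\|$ for $k_n\le k\le k_{n+1}$, and hence $\|\theta_k\|\to\infty$.

This proves the first assertion and part (a). Under the hypothesis of (b), convergence of $\theta_k$ implies convergence of $\pi_k$. On $\mathcal E$, this almost surely forces $\|\theta_k\|\to\infty$, a contradiction. Hence $\mathbb P(\theta_k\text{ converges})\le\delta$. □
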